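\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers,compress]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hV}{\widehat V}
\newcommand{\hw}{\widehat w}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}

\title{Minimax Rates and a Horizon Phase Transition\\ for Off-Policy Policy Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how accurately a policy can be evaluated from $n$ trajectories of horizon $H$ logged by an unknown behavior policy. The learner has two arbitrary function classes. One contains the value functions, and the other contains the weights that balance the logged states with those of the evaluation policy. We determine the minimax exponent of the mean squared error in terms of the metric entropy of these classes, for both the average and the individual policy value, with no completeness assumption. The exponents change when $H$ is of order $\log n$. For shorter horizons, the average value can be estimated at the parametric rate if either class is small enough, and the optimal rate improves on the product bound of doubly robust estimation. For longer horizons this symmetry is lost. The exponent for the average value depends on the weight class alone, even if the value function is one of two known candidates, and the weight class also limits the accuracy of individual values. One sequential fitting procedure attains all four exponents.
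\end{abstract}

\section{Introduction}
Off-policy policy evaluation (OPPE) uses trajectories recorded under a \emph{behavior} policy to predict the return of a different \emph{evaluation} policy. It is needed wherever a policy must be assessed before it is tried, as in medicine. One may want the average policy value (APV) over a population, or the individual policy value (IPV) of each initial state.

There are two main resources for this task. We can \emph{predict}, using a model of the values, and we can \emph{balance}, correcting the logged state distribution toward that of the evaluation policy. Liu et al.~\cite{liu2018rep}, building on work in treatment effect estimation \cite{shalit}, proposed to learn a representation that does both, and argued that individual values are the right target in personalized applications. Their error bound adds a prediction loss to a discrepancy between factual and counterfactual representations. It yields consistency when this discrepancy can be driven to zero.

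This leaves a basic question. Given what our function classes can predict and what they can balance, what is the best achievable error, and how does it depend on the horizon? The usual benchmark is the doubly robust bound, a product of the errors in estimating the values and the weights \cite{kallus}. It treats the two resources as interchangeable.

In this work we determine the minimax exponents. Suppose that $e^k$ functions suffice to approximate the weight class to accuracy of order $k^{-\alpha}$, and the value class to accuracy of order $k^{-\beta}$. The minimax mean squared error (MSE) then scales as $n^{-\rho}$, with $\rho$ given in Table~\ref{tab}.

\begin{table}[ht]
\centering
\caption{The minimax exponent $\rho$. Larger $\alpha$ means simpler weights and larger $\beta$ means simpler values. Theorem~\ref{thm:main} gives the finite sample statement.}
\label{tab}
\medskip
\begin{tabular}{lcc}
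\toprule
 & Short horizon ($\rho_{\rm short}$) & Long horizon ($\rho_{\rm long}$)\\
 & $H=o(\log n)$ & $4\log_2 n+18\le H\le n^{o(1)}$\\
\midrule
APV & $\min\Big\{1,\ \dfrac{2(\alpha+\beta)}{1+2\min\{\alpha,\beta\}}\Big\}$ & $\min\{1,\ 2\alpha\}$\\[3ex]
IPV & $\dfrac{2\beta}{1+2\beta}$ & $\min\Big\{\dfrac{2\beta}{1+2\beta},\ \alpha\Big\}$\\[2ex]
\bottomrule
\end{tabular}
\end{table}

At short horizons, prediction and balance are interchangeable for the APV, and they combine better than the product bound suggests. At long horizons the value class no longer affects the APV exponent. Thus $\alpha=1/2$ is the exact threshold for a parametric rate with polynomial dependence on the horizon. Individual values can need more: to learn them at the on-policy rate at long horizons requires $\alpha\ge 2\beta/(1+2\beta)$, a threshold that approaches one.

\section{Related Work}
Importance sampling and its doubly robust variants \cite{precup,jiang} can have variance exponential in $H$. Marginalized weights were introduced to avoid this \cite{liu2018curse}. Kallus and Uehara \cite{kallus} derived the efficiency bound for Markov models and attained it under a product condition on the errors of the estimated weights and values. For discounted problems, Uehara et al.~\cite{uehara} proved finite sample bounds when both functions are realizable. These bounds are governed by the larger of the two classes, and their faster rates require completeness. Van der Laan and Kallus \cite{fore,wfqe} showed that a realizable weight class can replace completeness, both for estimating the weights and for stabilizing fitted value regression. Their basic analysis of weight estimation takes a convex class of bounded log-ratios. We allow nonconvex classes and weights that vanish, and we prove matching lower bounds. Weights near zero are what drive our long horizon lower bound.

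Foster et al.~\cite{foster} and Jia et al.~\cite{jia} showed that value realizability and coverage alone do not give polynomial sample complexity. Our hard instance adapts the hidden state types of the former and the idea of repeatedly redrawing the state from the latter. We make its weights belong to a class of prescribed entropy, which produces exact exponents.

In one-step problems the product bound is optimal if only black-box estimates and their error levels are available \cite{jin}. It can be improved given H\"older smoothness \cite{robins} or approximate sparsity \cite{bradic}. For the partially linear model, Gu et al.~\cite{gu} improved it for general classes by balancing, and Hu and Simchi-Levi \cite{hu} found the sharp risk with two learners. Our short horizon APV exponent is a sequential counterpart of these results, and we do not claim the one-step phenomenon as new. To our knowledge, the minimax exponents for sequential problems and their change with the horizon were not known.

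Our fitting procedure is an instance of defensive forecasting \cite{vovk,perdomo}. Kim et al.~\cite{kim} observed that a predictor whose residuals are uncorrelated with a class of density ratios transfers across populations. Our forward pass is related to balancing weights \cite{hirshberg} and to their recursive use in OPPE \cite{qmmr}. The stability of projections weighted by the evaluation policy goes back to Tsitsiklis and Van Roy \cite{tvr}.

\section{Preliminaries: Notation and Setting}
An MDP has steps $t=0,\dots,H-1$, measurable state spaces $\cS_t$ and finitely many actions. The pair $(r_t,s_{t+1})$ is drawn from an arbitrary kernel given $(t,s_t,a_t)$. We scale rewards so that $r_t\in[0,1/H]$. The evaluation policy $\pi$ is deterministic, as in \cite{liu2018rep}. Its value function at step $t$ is $V_t$, with $V_H=0$, and its average value is $v=\E V_0(s_0)$. We observe $n$ independent trajectories from an unknown Markov behavior policy $\mu$. Expectations over trajectories are under $\mu$ unless marked $\E_\pi$.

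Call step $t$ \emph{factual} if $I_t=\one\{a_t=\pi_t(s_t)\}$ equals one. The \emph{balancing weight} $w_t$ is the density of the law of $s_t$ under $\pi$ with respect to the measure $\Pr(s_t\in\cdot\,,I_t=1)$. Thus for bounded $f$,
\begin{equation}\label{eq:change}
\E\big[w_t(s_t)I_t\,f(s_t,r_t,s_{t+1})\big]=\E_\pi f(s_t,r_t,s_{t+1}).
\end{equation}

Fix constants $\alpha,\beta>0$, $\kappa\in(0,1/4]$ and $L\ge16$. The letters $c,C$ denote positive constants that depend only on these four numbers.

\begin{definition}
A class $\cG$ of measurable functions with values in $[0,L]$ has \emph{order} $\gamma$ if, for each integer $k\ge1$, there is a set $\cG[k]$ of at most $e^k$ such functions that approximates every member of $\cG$ within $Lk^{-\gamma}$ in supremum norm.
\end{definition}

Up to the value of $L$, this says that the metric entropy at scale $\epsilon$ is $O(\epsilon^{-1/\gamma})$. A H\"older ball of smoothness $\gamma d$ on $[0,1]^d$ is an example \cite{kt}. So is its composition with any fixed finite family of representations, invertible or not. We make two assumptions:
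\begin{enumerate}
\item Realizability: $w_t\in\cW_t$ and $V_t\in\cF_t$ for all $t$, where the known classes $\cW_t$ and $\cF_t$ have orders $\alpha$ and $\beta$.
\item Overlap: $\mu_t(\pi_t(s)\mid s)\ge\kappa$ for all $t$ and $s$.
\end{enumerate}

\begin{definition}
The minimax risks are
\[
\cR_{\rm APV}=\sup_{\cW,\cF}\ \inf_{\widehat v}\ \sup_{M,\mu}\ \E(\widehat v-v)^2,
\qquad
\cR_{\rm IPV}=\sup_{\cW,\cF}\ \inf_{\hV}\ \sup_{M,\mu}\ \E\big(\hV(s_0)-V_0(s_0)\big)^2,
\]
where $s_0$ is a fresh initial state. The outer supremum is over state and action spaces, evaluation policies, and classes of the stated orders, all of which the estimator knows. The inner supremum is over MDPs and behavior policies that satisfy Assumptions 1 and 2.
\end{definition}

These are the best guarantees that can be given from the entropy of the classes. A particular pair of classes may allow faster rates.

\section{Minimax Error Bounds for OPPE}\label{sec:bounds}

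\begin{theorem}\label{thm:main}
Let $\cR$ be either minimax risk, and let $\rho_{\rm short}$ and $\rho_{\rm long}$ be its exponents in Table~\ref{tab}. For all $n\ge2$ and $H\ge1$:
\begin{enumerate}
\item[(a)] $c\,n^{-\rho_{\rm short}}\le\cR\le C^H n^{-\rho_{\rm short}}$.
\item[(b)] $\cR\le CH^5n^{-\rho_{\rm long}}$. This bound does not use Assumption 2.
\item[(c)] $\cR\ge c\,n^{-\rho_{\rm long}}$ whenever $H\ge4\log_2n+18$.
\end{enumerate}
The APV upper bounds carry an extra factor $\log^2n$ in two boundary cases: $\max\{\alpha,\beta\}=1/2$ in (a), and $\alpha=1/2$ in (b).
\end{theorem}

\textbf{(Proof Sketch)} The bias of a fitted value function is the sum over steps of its Bellman residuals, weighted by $w_t$. We fit values whose residuals are nearly uncorrelated with every candidate weight, down to a chosen resolution. At short horizons the residuals are also small, so the unresolved part of $w_t$ contributes only a product term. If the value class is the simpler one, we exchange the roles of weights and values. At long horizons the residuals need not be small, but they stay bounded, and we resolve the weight class to accuracy about $n^{-\alpha}$. For individual values we instead fit accurately on each level set of each candidate weight, so that errors grow by only a factor $1+O(1/H)$ per step.

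For (c), a fraction of order $n^{-\alpha}$ of the population enters a set of states that the learner cannot recognize. This mass is small enough that the weight class can contain exponentially many guesses for the set. Two stretches of about $\log_2n$ steps then erase the evidence that would distinguish two candidate value functions. The full proofs are in Appendices~\ref{app:lower} and~\ref{app:upper}. \qed

\medskip
\textbf{The product bound is not optimal.} With both functions estimated at their minimax regression rates, the product bound gives the MSE exponent $\min\{1,\frac{2\alpha}{1+2\alpha}+\frac{2\beta}{1+2\beta}\}$. This is parametric only if $\alpha\beta\ge1/4$. Part (a) improves on it whenever $\alpha\beta<1/4$ and $\alpha\ne\beta$, and is parametric as soon as one of the two orders exceeds $1/2$.

\textbf{The exponential factor cannot be removed.} Suppose $\cR\le A(H)n^{-\rho}$ for all $n$, where $\rho>\rho_{\rm long}$. Taking $n=\lfloor2^{(H-18)/4}\rfloor$ in (c) gives $A(H)\ge2^{\Omega(H)}$. This applies to $\rho_{\rm short}$ for the APV when $\alpha<1/2$, and for the IPV when $\alpha<2\beta/(1+2\beta)$.

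\textbf{The horizon can hurt individual values while sparing the average.} For $\alpha=3/5$ and $\beta=2$, the APV exponent is one in both regimes, while the IPV exponent falls from $4/5$ to $3/5$.

\medskip
The transition also occurs for classical smoothness classes.

\begin{proposition}\label{prop:holder}
Fix $d\ge1$ and let $H\ge4\log_2n+18$. There is a family of problems with states in $[0,1]^d$ and a known uniform behavior policy on two actions such that:
\begin{itemize}
\item each $w_t$ lies in a fixed H\"older ball of smoothness $\alpha d$, and each $V_t$ is one of two known functions;
\item every estimator has worst-case APV error $\Omega(n^{-4\alpha})$ and IPV error $\Omega(n^{-2\alpha})$ in mean square.
\end{itemize}
\end{proposition}

A class of two functions has every order, so at any fixed horizon such classes allow an APV error of $O(1/n)$. For $\alpha<1/4$ this is polynomially faster than Proposition~\ref{prop:holder} permits at long horizons.

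\section{Algorithm for Balanced Fitting}\label{sec:alg}

\subsection{The forecaster}
All our estimators use one subroutine. Its input is a range $U\in(0,1]$ and $m$ independent copies of a triple $(x,I,y)$ with
\begin{equation}\label{eq:range}
I\in\{0,1\},\qquad y\in[0,1],\qquad \E[y\mid x]\le U\,\E[I\mid x].
\end{equation}
A forecast $u\in[0,U]$ has residual $e=y-Iu\in[-1,1]$. A \emph{test} is a function $g(x,u)\in[-1/2,1/2]$, measurable in $x$ and continuous in $u$. The subroutine is given finitely many tests, with priors $p_g>0$ that sum to at most one.

Start with $K_0(g)=1$ for every test. In round $i=1,\dots,m$, put
\[
S_i(x,u)=\sum_gp_gK_{i-1}(g)\,g(x,u).
\]
Let $u_i(x)$ be the smallest $u\in[0,U]$ with $S_i(x,u)\le0$, or $U$ if there is none. Then update
\[
K_i(g)=K_{i-1}(g)\big[1+g(x_i,u_i(x_i))\,(y_i-I_iu_i(x_i))\big].
\]
The output is the function $\bar u=m^{-1}\sum_iu_i$. It need not belong to either class.

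We write $\avg{\cdot}$ for the average over a fresh triple and the forecast $u=u_i(x)$, with $i$ uniform on $\{1,\dots,m\}$ and the training data held fixed.

\begin{lemma}\label{lem:forecast}
There is a random variable $\xi\ge1$ with $\E\xi^2\le5$ such that every test satisfies
\[
\avg{ge}\le2\avg{g^2e^2}+\frac{3\xi\,(1+\log(1/p_g))}{m}.
\]
\end{lemma}

\subsection{The tests}
For $\gamma\ge0$, let $k_\gamma$ be the least power of two that is at least $m^{1/(1+2\gamma)}$, and let $\delta_\gamma=m^{-\gamma/(1+2\gamma)}$. Then $k_\gamma^{-\gamma}\le\delta_\gamma$ and $k_\gamma/m\le2\delta_\gamma^2$. Each group of tests below shares its prior mass equally among its members.

\textbf{Accuracy tests} for a class $\cG$ of order $\gamma$ are
\[
\frac{\kappa}{4L}\,(f(x)-u),\qquad f\in\cG[k_\gamma],
\]
with total mass $1/3$.

\textbf{Balance tests} for a class $\cD$ of order $\theta$, up to resolution $2^J\le2m$, come in levels $j=0,\dots,J$. Put $\epsilon_j=(1+2^\theta)L2^{-j\theta}$. Level $j$ has mass $2^{-j}/6$ and consists of
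\[
\pm\frac14\sqrt{\frac{2^j}{m}}\;\frac{f(x)-f'(x)}{\epsilon_j},\qquad f\in\cD[2^j],\quad f'\in\cD[2^{j-1}],\quad\|f-f'\|_\infty\le\epsilon_j,
\]
where $f'=0$ if $j=0$.

\textbf{Stratified tests} at step $t$ use both classes. Put $\alpha'=\min\{\alpha,2\beta/(1+2\beta)\}<1$ and $\eta=1/(8H)$. Let $J$ be the least positive integer with $2^J\ge\eta m^{\alpha'}$. For $j=1,\dots,J$, define
\[
\tau_j=L2^{-j},\qquad\psi_j(z)=\min\{(z-\tau_j)_+,\tau_j\},\qquad\ell_j=\big\lceil(2^j/\eta)^{1/\alpha'}\big\rceil.
\]
Level $j$ has mass $2^{-j}$ and consists of
\[
\frac\eta2\,\frac{\psi_j(w'(x))}{\tau_j}\,(f(x)-u),\qquad w'\in\cW_t[\ell_j],\quad f\in\cF_t[k_\beta]\text{ clipped to }[0,1].
\]
Small weights are approximated more finely than large ones. This takes more tests, but the resulting error is multiplied by the size of the weight.

\subsection{The estimators}
Split the trajectories into $H+1$ folds of size $m=\lfloor n/(H+1)\rfloor$. Each step uses its own fold, with $x=s_t$ and $I=I_t$, and one fold is held out. If $m=0$, output zero.

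The \emph{backward pass} starts from $\hV_H=0$. For $t=H-1,\dots,0$, it runs the forecaster with $y=I_t(r_t+\hV_{t+1}(s_{t+1}))$ and $U=(H-t)/H$, and calls the output $\hV_t$.

The \emph{forward pass} fits the scaled weights $h_t=\kappa^{t+1}w_t$ for $t=0,\dots,H-1$. It takes $U=1$ and $y=\kappa I_{t-1}\widehat h_{t-1}(s_{t-1})$, with $y=\kappa$ at $t=0$. It calls the output $\widehat h_t$ and sets $\hw_t=\kappa^{-(t+1)}\widehat h_t$.

Condition \eqref{eq:range} holds in the backward pass by construction, and in the forward pass by Assumption 2. The estimators are listed below. An output containing a trajectory variable is averaged over the held-out fold.

\begin{center}
\begin{tabular}{llll}
\toprule
Target & Pass & Tests at step $t$ & Output\\
\midrule
Short IPV & backward & accuracy for $\cF_t$ & $\hV_0$\\
Short APV, $\alpha\ge\beta$ & backward & accuracy for $\cF_t$; balance for $\cW_t$ up to $k_\beta$ & $\hV_0(s_0)$\\
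Short APV, $\alpha<\beta$ & forward & accuracy for $\kappa^{t+1}\cW_t$; balance for $\cF_t$ up to $k_\alpha$ & $\sum_t\hw_tI_tr_t$\\
Long APV & backward & balance for $\cW_t$ up to $k_0$ & $\hV_0(s_0)$\\
Long IPV & backward & stratified & $\hV_0$\\
\bottomrule
\end{tabular}
\end{center}

These estimators attain the upper bounds of Theorem~\ref{thm:main}. A small modification also gives the efficient variance. Define the doubly robust score
\[
\Psi(w',V')=V'_0(s_0)+\sum_{t=0}^{H-1}w'_t(s_t)I_t\big(r_t+V'_{t+1}(s_{t+1})-V'_t(s_t)\big),\qquad V'_H=0.
\]
The variance $\sigma^2_{\rm eff}$ of $\Psi(w,V)$ is the efficiency bound of the nonparametric Markov model \cite{kallus}.

\begin{theorem}\label{thm:eff}
Fix $H$ and suppose $\max\{\alpha,\beta\}>1/2$. There is an estimator such that, for every MDP and behavior policy satisfying Assumptions 1 and 2, $\sqrt n(\widehat v-v)$ converges in distribution to $N(0,\sigma^2_{\rm eff})$.
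\end{theorem}

The terms of $\Psi(w,V)$ are uncorrelated, so \eqref{eq:change} gives $\sigma^2_{\rm eff}\le L\,\mathrm{Var}_\pi(\sum_tr_t)\le L$. The efficiency bound is therefore free of the horizon. When $\alpha<1/2<\beta$ it is attainable asymptotically, yet the minimax risk at $n=\lfloor2^{(H-18)/4}\rfloor$ still exceeds $L/n$ by a factor exponential in $H$.

\section{Discussion and Conclusion}
We have determined the minimax exponents for average and individual policy values on both sides of a transition at $H\asymp\log n$. The results support the proposal of Liu et al.~\cite{liu2018rep} to fit for prediction and balance together, and they identify the role of each. At short horizons either can compensate for the other in estimating the average value. At long horizons, the complexity of the balancing weights imposes a limit that remains even when only two value functions are possible.

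Several questions remain. We do not determine the exponents when $H$ is a small constant multiple of $\log n$, and we have not optimized the polynomial factors in $H$. Theorem~\ref{thm:main} is a worst case over classes of given entropy, and the exact long horizon exponents for H\"older classes remain open. Finally, our estimators enumerate covering sets, so the guarantees are statistical and not computational.

\begin{small}

\end{small}

\appendix

\section{Proofs of Section \ref{sec:bounds}: Lower Bounds}\label{app:lower}
We use two elementary facts.

\textbf{Testing.} Suppose a real parameter equals $\vartheta_0$ on one finite family of models and $\vartheta_1$ on another. Suppose the uniform mixtures of the data laws over the two families are within $1/2$ in total variation. Then every estimator has MSE at least $(\vartheta_1-\vartheta_0)^2/8$ on average over the two mixtures. To see this, integrate $(z-\vartheta_0)^2+(z-\vartheta_1)^2\ge(\vartheta_1-\vartheta_0)^2/2$ against the smaller of the two densities. We bound total variation by $\sqrt{\chi^2}/2$ or by $\sqrt{\mathrm{KL}/2}$.

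\textbf{Orders.} Suppose a class with values in $[0,L]$ has at most $e^k$ members, all within $Lk^{-\gamma}$ of one such function. Then it has order $\gamma$: cover it by that function for $k'<k$, and by itself for $k'\ge k$. A class with at most two members has every order.

\subsection{Proof of the lower bounds in Theorem \ref{thm:main}(a)}
In these instances an outcome $Y\in\{0,1\}$ is drawn at step $0$. All later states equal $Y$, every step pays $Y/H$, and $\mu$ agrees with $\pi$ from step $1$ on. So $V_t$ is known for $t\ge1$.

\emph{Individual values.} Let $\mu=\pi$, so that $w_t\equiv1$. Let $s_0$ be uniform on $k=\lceil n^{1/(1+2\beta)}\rceil$ points, and let $V_0(i)=1/2\pm\epsilon$ with arbitrary signs, where $\epsilon=k^{-\beta}/8$. These $2^k$ functions form a class of order $\beta$. Two models that differ in one sign have
\[
\mathrm{KL}\le\frac nk\cdot\frac{4\epsilon^2}{1/4-\epsilon^2}\le\frac13.
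\]
Apply the testing bound to each $V_0(i)$, with the other signs fixed. Averaging over $i$ and the signs gives $\cR_{\rm IPV}\ge\epsilon^2/2\ge cn^{-2\beta/(1+2\beta)}$. The same instance with $k=1$ and $\epsilon=n^{-1/2}/8$ gives $\cR_{\rm APV}\ge c/n$.

\emph{The average value.} Put $\gamma=\min\{\alpha,\beta\}$, $k=\lceil n^{1/(1+2\gamma)}\rceil$, $N=2^k-1$, $\epsilon=k^{-\alpha}/2$ and $\epsilon'=k^{-\beta}/2$. The initial state is $x\in\{\pm1\}^N$. In model $j\in\{1,\dots,N\}$,
\[
\Pr(x,I_0=1)=\frac{2^{-N}}2,\qquad\Pr(x,I_0=0)=\frac{2^{-N}(1+\epsilon x_j)}2,\qquad\Pr(Y=1\mid x,I_0=1)=\frac{1+\epsilon'x_j}2,
\]
and $Y=0$ if $I_0=0$. The null model has $\epsilon=\epsilon'=0$.

Model $j$ has $w_0=2+\epsilon x_j$ and $V_0=(1+\epsilon'x_j)/2$. Overlap holds, and the classes at step $0$ have orders $\alpha$ and $\beta$. The value is $v=1/2+\epsilon\epsilon'/4$ in every model $j$, and $v=1/2$ in the null model. For $t\ge1$ we have $w_t(1)=4v$ and $w_t(0)=4(1-v)/3$, so only two weight functions occur.

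The likelihood ratio of one trajectory against the null is $1+x_jz$, where $z=\epsilon$ if $I_0=0$ and $z=\epsilon'(2Y-1)$ otherwise. Under the null, $z$ is independent of $x$. Hence the uniform mixture over $j$ has
\[
\chi^2=\frac{\big(1+(\epsilon^2+\epsilon'^2)/2\big)^n-1}{N}\le\frac{e^{k/4}-1}{2^k-1}\le1.
\]
The testing bound gives $\cR_{\rm APV}\ge c(\epsilon\epsilon')^2\ge cn^{-2(\alpha+\beta)/(1+2\gamma)}$. \qed

\subsection{The long horizon instance}
Let $\Omega$ be a finite set, and let $\Sigma$ be a family of functions $\sigma:\Omega\to\{\pm1\}$ that each average to zero. Write $\sigma\cdot\sigma'$ for the average of $\sigma\sigma'$ over $\Omega$. We require, for independent uniform $\sigma,\sigma'\in\Sigma$, that
\begin{equation}\label{eq:hide}
\E\big(1+|\sigma\cdot\sigma'|\big)^{2n}\le17/16.
\end{equation}
Let $T=\lceil\log_2n\rceil+3$ and $\epsilon\in(0,1)$. The actions are $0$ and $1$, the policy $\pi$ always takes action $1$, and $\mu$ is uniform. Define the reset distribution $q=\frac12\delta_\circ+\frac12\mathrm{Unif}(\Omega)$, where $\circ$ is an extra state. For $b\in\{0,1\}$ and $\sigma\in\Sigma$, the MDP $M_{b,\sigma}$ is as follows.

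\begin{itemize}
\item The initial state is $\star$ with probability $\epsilon$, and $\circ$ otherwise.
\item At steps $0,\dots,T-1$, action $0$ draws the next state from $q$. Action $1$ sends $\star$ to a uniform point of $\{\sigma=+1\}$ and leaves every other state unchanged.
\item At step $T$, under either action, $\circ$ moves to $\mathsf B$. A point $x\in\Omega$ moves to $(\mathsf G,\mathsf B,\mathsf Z)$ with probabilities
\[
\begin{array}{c|cc}
 &\sigma(x)=+1&\sigma(x)=-1\\\hline
b=1&(2/3,\ 1/3,\ 0)&(0,\ 1/3,\ 2/3)\\
b=0&(1/3,\ 2/3,\ 0)&(1/3,\ 0,\ 2/3)
\end{array}
\]
\item At steps $T+1,\dots,2T$, action $0$ sends $\mathsf Z$ to $\mathsf B$. Otherwise the state is unchanged.
\item At steps $2T+1,\dots,H-1$ the state is unchanged. The reward is $1/H$ in $\mathsf G$, $b/H$ in $\mathsf Z$ and zero in $\mathsf B$. All earlier rewards are zero.
\end{itemize}

\begin{lemma}\label{lem:hard}
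Let $H\ge4\log_2n+18$ and assume \eqref{eq:hide}.
\begin{enumerate}
\item[(i)] Each $V_t$ depends only on $b$.
\item[(ii)] All weights lie in $[0,16]$. For $t=0$ and $t>T$, $w_t$ depends only on $b$. For $1\le t\le T$, $w_t$ depends only on $\sigma$, is at most $16\epsilon$ on $\Omega$, and has the same value at $\circ$ in all models.
\item[(iii)] Every estimator has worst-case MSE at least $\epsilon^2/288$ for the APV and $\epsilon/288$ for the IPV.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $R=(H-2T-1)/H\ge1/2$. At step $T+1$ the values of $(\mathsf G,\mathsf B,\mathsf Z)$ are $(R,0,bR)$. Both columns of the table therefore give the value $R(1+b)/3$. This is the value of $\star$ and of every point of $\Omega$, while $\circ$ has value zero. Later values plainly do not depend on $\sigma$.

(ii) We have $w_0\equiv2$. For $1\le t\le T$, the law of $s_t$ under $\pi$ is $p=\epsilon\,\mathrm{Unif}\{\sigma=+1\}+(1-\epsilon)\delta_\circ$. The factual measure is
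\[
\tfrac12\big(2^{-t}p+(1-2^{-t})q\big)\ge q/4.
\]
Hence $w_t(\circ)\le8$ and $w_t\le16\epsilon$ on $\Omega$, with the stated dependence on the model. For $t>T$, the policy $\pi$ never visits $\mathsf Z$, so $w_t(\mathsf Z)=0$. Under $\mu$ the law of $s_T$ dominates $q/2$, so $\mathsf G$ and $\mathsf B$ have probabilities at least $1/12$ and $1/3$. Thus $w_t(\mathsf G)\le16\epsilon$ and $w_t(\mathsf B)\le6$. These weights do not depend on $\sigma$, because every $\sigma$ averages to zero.

(iii) The actions are independent fair coins in every model. Call an action sequence \emph{broken} if it contains a zero both among $a_0,\dots,a_{T-1}$ and among $a_{T+1},\dots,a_{2T}$. With probability at least $1-2n2^{-T}\ge3/4$, all $n$ sequences are broken. Condition on such sequences. Then $\mathsf Z$ is never occupied at a paying step, so the rewards are the same function of the states in every model.

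Define a reference model in which action $1$ sends $\star$ to a uniform point of $\Omega$, and each point of $\Omega$ moves uniformly to $(\mathsf G,\mathsf B,\mathsf Z)$ at step $T$. The likelihood ratio of one trajectory under $M_{b,\sigma}$ against this model is
\[
\Lambda_\sigma=\Big(1+\one\{s_0=\star,\,a_0=1\}\,\sigma(s_1)\Big)\Big(1+\one\{s_T\in\Omega\}\,\sigma(s_T)\,\phi_b(s_{T+1})\Big),
\]
where $\phi_1=(1,0,-1)$ and $\phi_0=(0,1,-1)$ on $(\mathsf G,\mathsf B,\mathsf Z)$.

In the reference model, condition further on $s_0$, on which resets land in $\Omega$, and on $s_{T+1}$. The draws from $\Omega$ remain independent and uniform. If both indicators equal one, then $s_1$ and $s_T$ are different draws, since a reset lies between them. The conditional mean of $\Lambda_\sigma\Lambda_{\sigma'}$ is therefore a product of two factors, each equal to $1$ or $1+\sigma\cdot\sigma'$. In particular $\E\Lambda_\sigma\Lambda_{\sigma'}\le(1+|\sigma\cdot\sigma'|)^2$.

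By independence of the trajectories and \eqref{eq:hide}, the mixture over $\sigma$ has $\chi^2\le1/16$ against the reference model, for either $b$. Each conditional mixture is thus within $1/8$ of that model in total variation. Without the conditioning, the mixtures for $b=0$ and $b=1$ are within $1/4+1/8+1/8=1/2$ of each other.

The two values of $V_0(\star)$ differ by $R/3\ge1/6$. Moreover $v=\epsilon V_0(\star)$, and the IPV loss is at least $\epsilon(\hV(\star)-V_0(\star))^2$. The testing bound gives both claims.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:main}(c) and Proposition \ref{prop:holder}}
For Theorem~\ref{thm:main}(c), take $\Omega=\{\pm1\}^N$ with $N=4^{n+2}$, and let $\Sigma$ consist of the $N$ coordinate functions. Then $\sigma\cdot\sigma'=\one\{\sigma=\sigma'\}$. The left side of \eqref{eq:hide} is $1+(4^n-1)/N\le17/16$.

Put $k=5n$ and $\epsilon=k^{-\alpha}$. For $1\le t\le T$, the weight class has at most $N\le e^k$ members, all within $16\epsilon\le Lk^{-\alpha}$ of one function. It therefore has order $\alpha$. Every other class has at most two members. Lemma~\ref{lem:hard} gives $\cR_{\rm APV}\ge cn^{-2\alpha}$ and $\cR_{\rm IPV}\ge cn^{-\alpha}$. Together with the lower bounds in (a), this proves (c).

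For Proposition~\ref{prop:holder}, take $k=(64n)^2$ and $\Omega=\{1,\dots,k\}\times\{\pm1\}$. Let $\Sigma$ consist of the functions $\sigma(i,z)=z\zeta_i$ for $\zeta\in\{\pm1\}^k$. Then $A=\sigma\cdot\sigma'$ is an average of $k$ independent signs. By $e^x-1\le xe^x$ and Cauchy--Schwarz,
\[
\E(1+|A|)^{2n}-1\le\E\big[2n|A|e^{2n|A|}\big]\le\frac{2n}{\sqrt k}\big(2e^{8n^2/k}\big)^{1/2}\le\frac1{16}.
\]
Set $\epsilon=k^{-\alpha}$. Place $\Omega$ on a grid of spacing of order $k^{-1/d}$ in one half of $[0,1]^d$, and put the five named states at fixed points inside the other half. Extend $w_t$ by disjoint smooth bumps. The bumps on the grid have height at most $16k^{-\alpha}$ and radius of order $k^{-1/d}$, and the others have bounded height and fixed radius. The H\"older norm of smoothness $\alpha d$ is thus bounded by a constant depending only on $\alpha$ and $d$. Lemma~\ref{lem:hard} gives the stated rates. \qed

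\section{Proofs of Section \ref{sec:alg}: Upper Bounds}\label{app:upper}
If $m=0$, then $n\le H$ and the upper bounds are trivial. Otherwise $m\ge n/(4H)$. We apply Lemma~\ref{lem:forecast} at each step conditionally on the folds already used, and call its random variable $\xi_t$. Inside norms and expectations over a fresh trajectory, fitted functions are held fixed.

\subsection{Proof of Lemma \ref{lem:forecast}}
For almost every $x$,
\[
S_i(x,u_i(x))\;\E[y-Iu_i(x)\mid x]\le0.
\]
Indeed, if $S_i(x,0)\le0$, the forecast is zero and the second factor is nonnegative. If $S_i(x,\cdot)>0$ throughout, the forecast is $U$ and the second factor is nonpositive by \eqref{eq:range}. In the remaining case the first factor is zero by continuity. Thus $\sum_gp_gK_i(g)$ is a nonnegative supermartingale, and $\E K_m(g)\le1/p_g$.

Fix $g$. Let $z_i\in[-1/2,1/2]$ be the value of $ge$ in round $i$, and let $\E_{i-1}$ denote expectation given the earlier rounds. Put $A=\prod_i\E_{i-1}(1+z_i)^{-1}$. Successive conditioning gives $\E[1/(K_m(g)A)]=1$. By Cauchy--Schwarz,
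\[
\E A^{-1/2}=\E\big[K_m(g)^{1/2}(K_m(g)A)^{-1/2}\big]\le p_g^{-1/2}.
\]
Since $(1+z)^{-1}\le1-z+2z^2$ for $z\ge-1/2$, we have $A\le e^{-D_g}$, where $D_g=m(\avg{ge}-2\avg{g^2e^2})$. Hence $Z=\max_g\{D_g/2-\frac32\log(1/p_g)\}$ satisfies $\E e^Z\le\sum_gp_g\le1$.

Take $\xi=1+Z_+$. The tail bound $\Pr(Z>z)\le e^{-z}$ gives $\E\xi^2\le5$. Finally, $D_g\le3\log(1/p_g)+2Z\le3\xi(1+\log(1/p_g))$. \qed

\subsection{Accuracy and balance at one step}
Here $\|\cdot\|$ is the $L^2$ norm under the law of $x$.

\begin{lemma}\label{lem:acc}
Suppose $\E[I\mid x]\ge\kappa$ and the tests include the accuracy tests for a class $\cG$ of order $\gamma$. For $h\in\cG$, put $\zeta(x)=\E[y-Ih(x)\mid x]$. Then
\[
\|\bar u-h\|\le\frac2\kappa\|\zeta\|+C\xi\delta_\gamma.
\]
\end{lemma}

\begin{proof}
Choose $f\in\cG[k_\gamma]$ within $L\delta_\gamma$ of $h$, and put $D^2=\avg{(f-u)^2}$. Write $e=I(f-u)+(y-Ih)+I(h-f)$ and condition on $x$. This gives
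\[
\avg{(f-u)e}\ge\kappa D^2-D(\|\zeta\|+L\delta_\gamma).
\]
Lemma~\ref{lem:forecast} bounds the left side by $\kappa D^2/2+C\xi k_\gamma/m$. Solving the quadratic inequality yields $D\le(2/\kappa)\|\zeta\|+C\xi\delta_\gamma$. By Jensen's inequality, $\|\bar u-h\|\le D+L\delta_\gamma$.
\end{proof}

\begin{lemma}\label{lem:bal}
Suppose the tests include the balance tests for a class $\cD$ of order $\theta$ up to resolution $2^J$. Put $\bar e(x)=\E[y-I\bar u(x)\mid x]$. For $d\in\cD$, choose $d_j\in\cD[2^j]$ within $L2^{-j\theta}$ of $d$, and let $d_{-1}=0$. Then for $-1\le j_0\le J$,
\[
\big|\E[(d-d_{j_0})\bar e]\big|\le\frac{C\xi}{\sqrt m}\sum_{j_0<j\le J}2^{j(1/2-\theta)}+L2^{-J\theta}\|\bar e\|.
\]
\end{lemma}

\begin{proof}
We have $\|d_j-d_{j-1}\|_\infty\le\epsilon_j$, so both signs of this difference give tests of level $j$. They are bounded by $\lambda=\frac14\sqrt{2^j/m}$, do not depend on $u$, and have $\log(1/p_g)\le C2^j$. Lemma~\ref{lem:forecast} gives
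\[
\big|\E[(d_j-d_{j-1})\bar e]\big|\le\epsilon_j\Big(2\lambda+\frac{C\xi2^j}{\lambda m}\Big)\le\frac{C\xi}{\sqrt m}\,2^{j(1/2-\theta)}.
\]
Sum over $j_0<j\le J$, and use $\|d-d_J\|_\infty\le L2^{-J\theta}$ for the remainder.
\end{proof}

We also need the standard double robustness identities. For bounded $w'$ and $V'$, put $\omega_t=w'_t(s_t)I_t$ and $\omega_{-1}=1$. Equation \eqref{eq:change} and telescoping give $\E\Psi(w,V')=v$, and the Bellman equation gives $\E\Psi(w',V)=v$. Subtracting each from $\E\Psi(w',V')$,
\begin{align}
\E\Psi(w',V')-v&=\sum_t\E\big[(w'_t-w_t)(s_t)\,I_t\big(r_t+V'_{t+1}(s_{t+1})-V'_t(s_t)\big)\big]\label{eq:dr1}\\
&=\sum_t\E\big[(V'_t-V_t)(s_t)\,(\omega_{t-1}-\omega_t)\big].\label{eq:dr2}
\end{align}
Let $\bar e_t$ be the function $\bar e$ at step $t$. If $V'=\hV$ comes from the backward pass, the summand in \eqref{eq:dr1} is $\E[(w'_t-w_t)\bar e_t]$. If $w'=\hw$ comes from the forward pass, the summand in \eqref{eq:dr2} is $\kappa^{-(t+1)}\E[(V'_t-V_t)\bar e_t]$.

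\subsection{Proof of the upper bounds in Theorem \ref{thm:main}(a)}
Norms at step $t$ are under the law of $s_t$ induced by $\mu$. Put $\Xi=\sum_t\xi_t$, so that $\E\Xi^2\le5H^2$.

In the backward pass, apply Lemma~\ref{lem:acc} with $h=V_t$. The Bellman equation gives
\[
\zeta=\E\big[I_t(\hV_{t+1}-V_{t+1})(s_{t+1})\mid s_t\big].
\]
In the forward pass, apply it with $h=h_t$. Equation \eqref{eq:change} at steps $t-1$ and $t$ gives $\E[w_{t-1}I_{t-1}-w_tI_t\mid s_t]=0$, and so
\[
\zeta=\kappa\,\E\big[I_{t-1}(\widehat h_{t-1}-h_{t-1})(s_{t-1})\mid s_t\big].
\]
At $t=0$ we have $\E[w_0I_0\mid s_0]=1$, so the forward pass has $\zeta=0$.

In both passes, $\|\zeta\|$ is at most the error of the previously fitted function. Also $\|\bar e_t\|\le\|\zeta\|+\|\bar u-h\|$. Induction gives, for all $t$,
\begin{equation}\label{eq:acc}
\begin{aligned}
\|\hV_t-V_t\|+\|\bar e_t\|&\le C^H\Xi\,\delta_\beta&&\text{in the backward pass,}\\
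\|\hw_t-w_t\|+\|\bar e_t\|&\le C^H\Xi\,\delta_\alpha&&\text{in the forward pass.}
\end{aligned}
\end{equation}
The first line at $t=0$ proves the IPV bound.

For the APV, let $\gamma=\min\{\alpha,\beta\}$ and $\theta=\max\{\alpha,\beta\}$. The estimator averages $\Psi(0,\hV)$ or $\Psi(\hw,0)$ over the held-out fold, so its conditional variance is at most $C^H/m$. Its conditional bias is given by \eqref{eq:dr1} or \eqref{eq:dr2}. Apply Lemma~\ref{lem:bal} with $j_0=-1$ and $2^J=k_\gamma$, taking $d=w_t$ or $d=V_t$ respectively. By \eqref{eq:acc}, the absolute bias is at most
\[
C^H\Xi\,\Big(m^{-1/2}\sum_{j=0}^J2^{j(1/2-\theta)}+k_\gamma^{-\theta}\delta_\gamma\Big).
\]
The second term in parentheses is at most $m^{-(\theta+\gamma)/(1+2\gamma)}$. The first has this same order if $\theta<1/2$. It has order $m^{-1/2}\log(2m)$ if $\theta=1/2$, and order $m^{-1/2}$ if $\theta>1/2$. Square, take expectations and use $m\ge n/(4H)$. \qed

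\subsection{Proof of Theorem \ref{thm:main}(b)}
\emph{The average value.} Use \eqref{eq:dr1} with $w'=0$. Apply Lemma~\ref{lem:bal} with $j_0=-1$, $2^J=k_0\in[m,2m]$ and the trivial bound $\|\bar e_t\|\le1$. The absolute conditional bias is at most $C\Xi\,m^{-\min\{1/2,\alpha\}}$, times $\log(2m)$ if $\alpha=1/2$. The conditional variance is at most $1/m$. This proves the bound, with $H^3$ in place of $H^5$.

\emph{Individual values.} We may assume $\eta m^{\alpha'}\ge1$, since otherwise the bound is trivial. Then $2^J\le2\eta m^{\alpha'}$. Fix $t$ and write $w=w_t$. Choose $w^{(j)}\in\cW_t[\ell_j]$ within $\eta\tau_j$ of $w$, and put
\[
\widetilde w=\sum_{j=1}^J\psi_j(w^{(j)}).
\]
The intervals $[\tau_j,2\tau_j]$ tile $[\tau_J,L]$, so $\sum_j\psi_j(w)=(w-\tau_J)_+$. The difference $|\psi_j(w^{(j)})-\psi_j(w)|$ is at most $\eta\tau_j$, and it is zero wherever $w<\tau_j/2$. Since $\sum_{j:\tau_j\le2w}\tau_j\le4w$, we have pointwise
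\begin{equation}\label{eq:sandwich}
(1-4\eta)w-\tau_J\le\widetilde w\le(1+4\eta)w.
\end{equation}

Let $f$ be a clipped member of $\cF_t[k_\beta]$ within $L\delta_\beta$ of $V_t$. Put $Y=r_t+\hV_{t+1}(s_{t+1})$, so that $e=I(Y-u)$ and $e^2\le I$. For $\varphi_j=\psi_j(w^{(j)})/\tau_j\in[0,1]$, Lemma~\ref{lem:forecast} gives
\[
\avg{I\varphi_j(f-u)(Y-u)}\le\eta\avg{I\varphi_j(f-u)^2}+\frac{C\xi_t(j+k_\beta+\ell_j)}{\eta m}.
\]
Multiply by $\tau_j$ and sum over $j$. Because $\alpha'<1$,
\[
\sum_{j=1}^J\tau_j\ell_j\le L+L\eta^{-1/\alpha'}\sum_{j=1}^J2^{j(1/\alpha'-1)}\le C\eta^{-1}m^{1-\alpha'}.
\]
Also $\sum_j\tau_j(j+k_\beta)\le Ck_\beta\le Cm^{1-\alpha'}$. Therefore
\begin{equation}\label{eq:strat}
\avg{I\widetilde w(f-u)(Y-u)}\le\eta\avg{I\widetilde w(f-u)^2}+B_t,\qquad B_t=C\xi_tH^2m^{-\alpha'}.
\end{equation}

Let $z(s)=\E[Y\mid s_t=s,\,a_t=\pi_t(s)]-f(s)$. On the left of \eqref{eq:strat} we may replace $Y-u$ by $z+f-u$. The inequality $(f-u)(z+f-u)\ge\frac12(f-u)^2-\frac12z^2$ then gives
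\[
(1-2\eta)\avg{I\widetilde w(f-u)^2}\le\E[I\widetilde wz^2]+2B_t.
\]
Write $\|\cdot\|_{\pi,t}$ for the $L^2$ norm under the law of $s_t$ induced by $\pi$. Using \eqref{eq:sandwich}, \eqref{eq:change}, $|f-u|\le1$ and Jensen's inequality,
\[
(1-2\eta)(1-4\eta)\,\|\hV_t-f\|_{\pi,t}^2\le(1+4\eta)\|z\|_{\pi,t}^2+2B_t+\tau_J.
\]
For $\eta\le1/8$ we have $(1+4\eta)/((1-2\eta)(1-4\eta))\le e^{16\eta}=e^{2/H}$. The Bellman equation and Jensen's inequality give
\[
\|z\|_{\pi,t}\le\|\hV_{t+1}-V_{t+1}\|_{\pi,t+1}+L\delta_\beta.
\]
Finally, $\tau_J\le CHm^{-\alpha'}$ and $\delta_\beta^2\le m^{-\alpha'}$. Taking square roots,
\[
\|\hV_t-V_t\|_{\pi,t}\le e^{1/H}\|\hV_{t+1}-V_{t+1}\|_{\pi,t+1}+C\xi_tHm^{-\alpha'/2}.
\]
Iterating from $\hV_H=V_H$ gives $\|\hV_0-V_0\|_{\pi,0}\le C\Xi Hm^{-\alpha'/2}$. The IPV risk is therefore at most $CH^4m^{-\alpha'}\le CH^5n^{-\alpha'}$. Neither argument used Assumption 2. \qed

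\subsection{Proof of Theorem \ref{thm:eff}}
Let $\theta=\max\{\alpha,\beta\}>1/2$ and $\gamma=\min\{\alpha,\beta\}$. Reserve $2H$ folds of size $m=\lfloor n/\log n\rfloor$, which leaves $n(1-o(1))$ trajectories. At each step let $d$ be the function of order $\theta$, namely $w_t$ if $\alpha\ge\beta$ and $V_t$ otherwise. Let $\cD$ be its class.

On the first $H$ folds, estimate these functions by the corresponding pass with accuracy tests, and clip the results to $[0,L]$. By \eqref{eq:acc}, the pilot estimate $d^\circ$ at each step satisfies $\|d^\circ-d\|=O_P(\delta_\theta)$.

On the next $H$ folds, run the pass of the short APV estimator, which fits the other function. Add the tests $\pm(f-d^\circ)/(2L)$ for $f\in\cD[k_\theta]$, with total mass $1/3$. Let $2^{j_0}=k_\theta\le k_\gamma$. Lemma~\ref{lem:forecast} gives
\[
\big|\E[(d_{j_0}-d^\circ)\bar e_t]\big|\le C\|d_{j_0}-d^\circ\|^2+C\xi_tk_\theta/m=O_P(\delta_\theta^2).
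\]
Since $\theta>1/2$, the sum in Lemma~\ref{lem:bal} is dominated by its first term. With \eqref{eq:acc}, that lemma gives
\[
\big|\E[(d-d_{j_0})\bar e_t]\big|=O_P\big(\delta_\theta^2+k_\gamma^{-\theta}\delta_\gamma\big).
\]
Let $(\hw,\hV)$ consist of the pilots and the outputs of the second pass. By \eqref{eq:dr1} or \eqref{eq:dr2},
\[
\E\Psi(\hw,\hV)-v=O_P\big(m^{-2\theta/(1+2\theta)}+m^{-(\theta+\gamma)/(1+2\gamma)}\big)=o_P(n^{-1/2}),
\]
because both exponents exceed $1/2$.

Let $\widehat v$ be the average of $\Psi(\hw,\hV)$ over the remaining trajectories. The fitted functions are uniformly bounded and converge in $L^2$ in probability. Hence, given the reserved folds, $\Psi(\hw,\hV)-\Psi(w,V)$ has mean $o_P(n^{-1/2})$ and variance $o_P(1)$. By Chebyshev's inequality, $\widehat v$ differs from the average of $\Psi(w,V)$ by $o_P(n^{-1/2})$. The central limit theorem completes the proof. \qed

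\end{document}
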